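# GRAPH COARSENING FOR MESSAGE-PASSING NETWORKS OF UNBOUNDED DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coarse graph is built before the network that will be trained on it is chosen, so it should serve many networks at once. Existing approximation guarantees either cover linear filters or deteriorate with the number of layers. We remove the dependence on depth. Every undirected graph with features in the unit ball of $\mathbb R^d$ has a coarsening whose size is bounded in terms of $d$ and $\varepsilon$ alone, and on which every network built from neighborhood averaging and 1-Lipschitz node-wise maps reproduces its original output to within $\varepsilon$. One coarse graph serves all depths and widths, with no assumption on density or spectral gap. The proof uses a Gaussian potential to compress a network of any depth to $\exp(O(d/\varepsilon^4))$ layers. This reduces the nonlinear problem to preserving the Krylov sequence of boundedly many features, which we achieve for all degrees at once. Our size bound is a fivefold exponential, and we show that one exponential is necessary. The statement fails for the usual quotient weights, for directed graphs, and for layers that filter only some of their channels.

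## 1 INTRODUCTION

Graph neural networks (GNNs) alternate propagation along edges with node-wise transformations (Kipf & Welling, 2017), so their cost grows with the graph. *Graph coarsening* replaces the graph by a smaller one on which many models can then be trained (Loukas, 2019; Huang et al., 2021). Those models are unknown when the coarse graph is built. The basic question is how large it must be if all of them are to transfer.

For linear models, the quantity to preserve is understood. Joly & Keriven (2024) bound the propagation error by a spectral approximation constant, under an assumption on the activation that they verify only for the identity. Joly et al. (2026) give a related one-step bound. Anonymous (2027), our starting point, shows that the worst-case transfer error of degree-$K$ polynomial filters is the largest error along the Krylov sequence of the features, and bounds it on both sides by a $k$-means objective. That work leaves open the case of nonlinear message passing.

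For nonlinear models, color refinement gives an exact compression, but it need not merge any nodes (Bollen et al., 2023). Approximations of bounded size follow from weak regularity on dense graphs (Levie, 2023) and from compactness of spaces of graph limits (Böker et al., 2023), recently extended to sparse graphs by Amran et al. (2026). These results fix the number of layers, and their constants depend on it. The same is true of the sparsification bounds of Krishnagopal (2026). Oversmoothing (Oono & Suzuki, 2020) does not remove this dependence, because it needs a spectral gap. A graph can mix on arbitrarily many time scales, and a deep network can act on each of them.

In this paper, we show that a coarse graph of bounded size serves all depths simultaneously. Our contributions are as follows:

- We prove that every undirected attributed graph has a coarsening, of size depending only on $d$ and $\varepsilon$, on which all nonexpansive networks have transfer error at most $\varepsilon$ (Section 3).
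- We show that on a given graph, a network of any depth is close to one of bounded depth (Section 3.1). Consequently, the Krylov criterion applied to an enlarged feature set controls all nonlinear networks (Section 3.2).
- We construct a coarse graph of bounded size that preserves a Krylov sequence at every degree (Section 3.3).
- We prove an exponential lower bound and show that three natural strengthenings are false (Section 4).

## 2 TECHNICAL BACKGROUND

### 2.1 Graph notation

Let $G$ be a graph on a finite set $V$, with symmetric nonnegative weight matrix $A$ and positive degrees. Loops are allowed. It propagates by mean aggregation, $S=D^{-1}A$, where $D$ is the degree matrix. Let $\mu$ be the probability measure proportional to the degrees. For a signal $y:V\to\mathbb R^p$ we write $\|y\|^2=\sum_u\mu(u)|y(u)|^2$, where $|\cdot|$ is the Euclidean norm. In this norm $S$ is a self-adjoint contraction. An *attributed graph* carries features $x:V\to\mathbb R^d$ with $|x(u)|\le1$.

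The letters $C$ and $c$ denote positive absolute constants, and $\exp^{(j)}$ is the $j$-fold exponential.

### 2.2 Graph coarsening

**Definition 1.** A *coarsening* with $k$ supernodes is a surjection $\pi:V\to[k]$ together with an undirected weighted graph $G_c$ on $[k]$ with positive degrees. Its mean aggregation operator is $S_c$ and its degree measure is $\mu_c$.

The lifting $P$ copies the value of a supernode to its members. The restriction $R$ takes $\mu$-weighted averages over supernodes, and the coarse features are $Rx$. The usual *quotient weights* $P^\top AP$ give $S_c=RSP$. We allow the weights to be chosen, as Cai et al. (2021) do, and we allow edges between any two supernodes.

### 2.3 Nonexpansive networks

An *averaging filter* is a polynomial with nonnegative coefficients summing to one. A *network* $\mathcal N$ of depth $T$ is a sequence of layers $(q_t,\varphi_t)$, where $q_t$ is an averaging filter and $\varphi_t$ is a 1-Lipschitz map between Euclidean spaces of any finite dimensions. It computes

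$$h_0=x,\qquad h_t=\varphi_t\circ\big(q_t(S)h_{t-1}\big),\qquad \mathcal N(S,x)=h_T .$$

**Definition 2.** The *worst-case transfer error* of a coarsening is

$$\mathcal E=\sup_{\mathcal N}\ \|\mathcal N(S,x)-P\,\mathcal N(S_c,Rx)\|,$$

where the supremum runs over all depths, widths and filter degrees.

The class contains mean-aggregation GCNs with arbitrary biases, 1-Lipschitz activations and weights of spectral norm at most one. For other Lipschitz constants, rescaling multiplies the error bound by their product, as in size-independent generalization bounds (Golowich et al., 2018). By the triangle inequality, $\mathcal E$ also bounds the error of any combination $\sum_\ell\mathcal N_\ell W_\ell$ with $\sum_\ell\|W_\ell\|_2\le1$. This includes the coefficient class of Anonymous (2027) at every degree.

## 3 METHODOLOGY

**Theorem 1.** *Let $0<\varepsilon<1$. Every attributed graph has a coarsening with $\mathcal E\le\varepsilon$ and at most $\exp^{(5)}(Cd/\varepsilon^4)$ supernodes.*

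In particular, take a loss that is 1-Lipschitz in $\|\cdot\|$ and any family of networks. A network that minimizes the loss of the lifted coarse output is within $2\varepsilon$ of optimal on $G$.

Sections 3.1–3.3 state the three results behind Theorem 1, and Appendix A proves them.

### 3.1 Bounding the depth

To *merge* consecutive layers $(q_s,\varphi_s),\dots,(q_t,\varphi_t)$ is to replace them by the single layer $(q_s\cdots q_t,\ \varphi_t\circ\dots\circ\varphi_s)$. This performs all the propagation first and all the nonlinearities afterwards.

**Theorem 2.** *Let $0<\varepsilon<1$. For every network and every two attributed graphs with features in $\mathbb R^d$, the layers can be merged into at most $\exp(Cd/\varepsilon^4)$ layers so that the output changes by at most $\varepsilon$ on each graph.*

No layer increases the variance of the signal, so one can cut the network into about $1/\delta$ blocks that each lose variance at most $\delta$ or consist of one layer. Merging such a block can change the signal by $\sqrt\delta$ or more, so these errors cannot be summed.

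We instead compare the true signal $h$ and the merged signal $y$ through the potential

$$\Psi[h,y]=\mathbb E_g\log\mathbb E_{u\sim\mu}\exp\Big(\tfrac12\langle g,h(u)+y(u)\rangle+\tfrac18|h(u)-y(u)|^2\Big),\tag{1}$$

where $g$ is a standard Gaussian vector. It dominates $\|h-y\|^2/8$, and it cannot increase when both signals pass through the same layer. With the coefficient $1/8$, its variation involves only distances between values at two independent nodes. This lets us bound the cost of merging a block by $O(\delta^{7/6})$, which is summable.

### 3.2 A Krylov criterion for nonlinear networks

**Definition 3.** A coarsening *$\eta$-preserves the Krylov sequence* of a signal $f$ if

$$\sup_{m\ge0}\|S^mf-PS_c^mRf\|\le\eta\qquad\text{and}\qquad\sum_{i\in[k]}|\mu_c(i)-\mu(\pi^{-1}(i))|\le\eta^2 .$$

The first quantity is the Krylov approximation constant of Anonymous (2027), with unbounded degree and an arbitrary coarse graph.

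**Theorem 3.** *For every attributed graph and $0<\varepsilon<1$, there are $p$ and $\eta\le1/4$ with $p/\eta\le\exp^{(2)}(Cd/\varepsilon^4)$, and a signal $f:V\to\mathbb R^p$ with $|f|\le1$, such that every coarsening that $\eta$-preserves the Krylov sequence of $f$ has $\mathcal E\le\varepsilon$.*

The criterion applies to any coarse graph, including one whose edges have been pruned.

### 3.3 Preserving every degree

**Theorem 4.** *Let $f:V\to\mathbb R^p$ satisfy $|f|\le1$, and let $0<\eta\le1/4$. Some coarsening with at most $\exp^{(3)}((p/\eta)^C)$ supernodes $\eta$-preserves the Krylov sequence of $f$.*

The sequence $S^mf$ changes appreciably on boundedly many time scales. We use one partition per scale, and we forbid fast edges from mixing the classes of slower scales. This resembles hierarchical aggregation of singularly perturbed systems (Coderch et al., 1983), but here no separation of scales is assumed.

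Applying Theorem 4 to the signal of Theorem 3 proves Theorem 1.

## 4 ANALYSIS OF THE ASSUMPTIONS

**Proposition 1.**

(i) *For every small $\varepsilon$, some graph with $d=1$ requires $k\ge\exp(c/\varepsilon^2)$ for $\mathcal E\le\varepsilon$.*

(ii) *With quotient weights, the $n$-cycle with suitable scalar features requires $k>n/200$ for $\mathcal E\le0.3$.*

(iii) *For odd $n$, the directed $n$-cycle with suitable features in $\mathbb R^2$ requires $k\ge(1-\varepsilon^2)n$ for $\mathcal E\le\varepsilon$, whatever the coarse operator.*

(iv) *If a layer may filter one channel and leave another unfiltered, then no bounded $k$ achieves $\mathcal E\le1/20$ on all graphs, even for $d=1$ and width two.*

Part (ii) shows that choosing a good partition is not enough at large depth: the edge weights must be redesigned. Parts (iii) and (iv) show that both the symmetry of the graph and the form of the layers matter.

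## 5 CONCLUSION

The size of a coarse graph that serves all nonexpansive networks can be bounded independently of the graph, the depth and the width. This is an existence result, and the bound is far from practical. Two questions remain. The first is the true size, which lies between one and five exponentials. The second is whether the theorem extends to layers $\varphi(\sum_\ell S^\ell hW_\ell)$ with $\sum_\ell\|W_\ell\|_2\le1$, which Proposition 1(iv) does not exclude.

## APPENDIX A: PROOFS

**Notation.** We assume $\varphi_t(0)=0$ throughout. To arrange this, put $o_0=0$ and $o_t=\varphi_t(o_{t-1})$, and replace $\varphi_t$ by $\varphi_t(\cdot+o_{t-1})-o_t$. This translates the outputs on all graphs, merged or not, by the same vector. All hidden signals then take values in the unit ball.

Let $H$ be a self-adjoint contraction, and let $l\le m\le m'$ have equal parity. Checking each eigenvalue gives

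$$\|H^lf-H^mf\|^2\le\|H^lf\|^2-\|H^mf\|^2,\qquad \|H^lf-H^mf\|\le\|H^lf-H^{m'}f\|,\qquad \|H^l-H^m\|\le\frac{m-l}{l+1}.\tag{2}$$

### A.1 The Gaussian potential

A *configuration* on a finite probability space is a random vector $M$ together with a random scalar $v$. Define

$$\Psi(M,v)=\mathbb E_g\log\mathbb E_\omega\,e^{X(\omega)},\qquad X=\langle g,M\rangle+v-\tfrac12|M|^2 .$$

Fix a $\sigma$-algebra $\mathcal F$. Let $\omega'$ be a copy of $\omega$ that is conditionally independent given $\mathcal F$, and let $\tilde\omega$ be a copy independent of both. Norms of random variables are $L^2$ norms. Put

$$K(\omega,\tilde\omega)=\langle M(\omega),M(\tilde\omega)\rangle,\qquad \Delta(\omega,\tilde\omega)=v(\omega)+v(\tilde\omega)-K(\omega,\tilde\omega),$$

$$\operatorname{osc}(M,v)=\|v(\omega)-v(\omega')\|+\|K(\omega,\tilde\omega)-K(\omega',\tilde\omega)\| .$$

**Lemma 1.** *Let $(M_0,v_0)$ and $(M_1,v_1)$ be configurations with $|M_i|^2\le B$ and $|v_i|\le B$, where $B\ge1$. Let $I=\Psi(M_1,v_1)-\Psi(M_0,v_0)$.*

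(i) *If $M_1=\mathbb E[M_0\mid\mathcal G]$ and $v_1-\frac12|M_1|^2\le\mathbb E[v_0-\frac12|M_0|^2\mid\mathcal G]$ for some $\sigma$-algebra $\mathcal G$, then $I\le0$.*

(ii) *$I\le e^{CB}\,\mathbb E(\Delta_1-\Delta_0)_+$. Here $M_0$ and $M_1$ may lie in different spaces.*

(iii) *If $v_0=v_1$ and $z=M_0-M_1$ satisfies $\mathbb E[z\mid\mathcal F]=0$, then*

$$|I|\le e^{CB}\,\max_i\operatorname{osc}(M_i,v_i)\cdot\|\langle z(\omega),(M_0+M_1)(\tilde\omega)\rangle\| .$$

*Proof.* Part (i) is Jensen's inequality for each fixed $g$.

For the other parts we use standard Gaussian interpolation (Kahane, 1985; Chatterjee, 2005). Let $M_\theta=(\sqrt{1-\theta}M_0,\sqrt\theta M_1)$ and $v_\theta=(1-\theta)v_0+\theta v_1$, so that $K_\theta$ is affine in $\theta$. Let $w=e^{X_\theta}/\mathbb E_\omega e^{X_\theta}$ and $\kappa_\theta(\omega,\tilde\omega)=\mathbb E_g[w(\omega)w(\tilde\omega)]$. Gaussian integration by parts gives

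$$\frac{d}{d\theta}\Psi(M_\theta,v_\theta)=\mathbb E[w\,(v_1-v_0)]-\tfrac12\mathbb E[\kappa_\theta(K_1-K_0)]=\tfrac12\mathbb E[\kappa_\theta(\Delta_1-\Delta_0)].\tag{3}$$

Translating $g$ by $M_\theta(\omega)+M_\theta(\tilde\omega)$ yields

$$\kappa_\theta(\omega,\tilde\omega)=e^{v_\theta(\omega)+v_\theta(\tilde\omega)+K_\theta(\omega,\tilde\omega)}\,\Gamma\big(K_\theta(\omega,\cdot)+K_\theta(\tilde\omega,\cdot)\big),\qquad \Gamma(a)=\mathbb E_g\Big[\big(\mathbb E_\chi e^{X_\theta(\chi)+a(\chi)}\big)^{-2}\Big].$$

For $|a|\le2B$, Jensen's inequality bounds the inner expectation below by $\exp(\langle g,\mathbb EM_\theta\rangle-4B)$. Hence $\Gamma(a)\le e^{CB}$. Differentiating in $a$ and using the same bound gives $|\Gamma(a)-\Gamma(a')|\le e^{CB}\mathbb E|a-a'|$ on this range. Therefore

$$0\le\kappa_\theta\le e^{CB},\qquad\|\kappa_\theta(\omega,\tilde\omega)-\kappa_\theta(\omega',\tilde\omega)\|\le e^{CB}\max_i\operatorname{osc}(M_i,v_i).\tag{4}$$

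Equations (3) and (4) prove (ii).

In (iii), the symmetry of $\kappa_\theta$ turns (3) into $\frac12\mathbb E[\kappa_\theta(\omega,\tilde\omega)\langle z(\omega),(M_0+M_1)(\tilde\omega)\rangle]$. Since $\mathbb E[z(\omega)\mid\omega',\tilde\omega]=0$, we may subtract $\kappa_\theta(\omega',\tilde\omega)$ from the first factor. Cauchy–Schwarz and (4) finish the proof. □

For random vectors $Y,Z$, let $[Y,Z]$ be the configuration with $M=(Y+Z)/2$ and $v=(|Y|^2+|Z|^2)/4$. Then

$$v-\tfrac12|M|^2=\tfrac18|Y-Z|^2,\qquad \Delta(\omega,\tilde\omega)=\tfrac18\sum_{a,b\in\{Y,Z\}}|a(\omega)-b(\tilde\omega)|^2 .$$

This recovers (1), and Jensen's inequality gives $\Psi[Y,Z]\ge\|Y-Z\|^2/8$. By Lemma 1(i) and (ii), $\Psi[Y,Z]$ does not increase when the same conditional expectation, or the same 1-Lipschitz map, is applied to $Y$ and $Z$.

### A.2 Proof of Theorem 2

For independent $u,\tilde u\sim\mu$, define

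$$\Xi_0(h)=\mathbb E|h(u)|^2+\mathbb E|h(u)-h(\tilde u)|^2,\qquad \Xi(h,y)=\sum_{a,b\in\{h,y,0\}}\mathbb E|a(u)-b(\tilde u)|^2,$$

where the last sum has nine terms.

**Lemma 2.** *Let $\beta\ge1$ and $|h|,|y|\le\beta$. Let $h^+$ result from applying a block of layers to $h$, and let $y^+$ result from applying the merged block to $y$. Put*

$$\delta_0=\Xi_0(h)-\Xi_0(h^+),\qquad\delta=\Xi(h,y)-\Xi(h^+,y^+),\qquad I=\Psi[h^+,y^+]-\Psi[h,y].$$

*Then $0\le\delta_0\le\delta$, and:*

(i) *$I\le0$ if the block has one layer;*

(ii) *$I\le e^{C\beta^2}\delta_0^{1/4}$;*

(iii) *$I\le e^{C\beta^2}\delta^{7/6}$ if $\delta\le\beta^{-6}$.*

*Proof.* **Paths.** Number the layers $1,\dots,T$. Draw $U_T\sim\mu$, and then successively draw $U_{t-1}$ from row $U_t$ of $q_t(S)$. Each $U_t$ has law $\mu$. Let $\mathcal F_t=\sigma(U_t,\dots,U_T)$ and $\mathcal F=\mathcal F_T$. Set

$$Y_0=h(U_0),\quad Y'=y(U_0),\quad Z_0=\mathbb E[Y'\mid\mathcal F],\quad r=Y'-Z_0,$$

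$$Y_t=\varphi_t(\mathbb E[Y_{t-1}\mid\mathcal F_t]),\qquad Z_t=\varphi_t(Z_{t-1}).$$

Then $Y_T=h^+(U_T)$ and $Z_T=y^+(U_T)$, so $I=\Psi[Y_T,Z_T]-\Psi[Y_0,Y']$.

Each $Z_t$ is $\mathcal F$-measurable. Passing from time $t-1$ to time $t$ is therefore a common *averaging step* followed by a common *contraction step*, and

$$\Psi[Y_T,Z_T]\le\Psi[Y_0,Z_0].\tag{5}$$

For $T=1$ the same argument applies starting from $[Y_0,Y']$, which proves (i).

No term of $\Xi$ increases under either step, or when $Y'$ is replaced by $Z_0$. Thus $0\le\delta_0\le\delta$. Let $M_t=(Y_t+Z_t)/2$ and $M_t^-=\mathbb E[M_{t-1}\mid\mathcal F_t]$, with kernels $K_t$ and $K_t^-$, and let $\gamma_t=\mathbb E|K_t-K_t^-|$. A contraction step decreases all norms and distances pointwise. By polarization, $\gamma_t$ is at most the decrease of $\Xi$ in that step. Hence

$$\|r\|^2\le\delta,\qquad\sum_t\gamma_t\le\delta.\tag{6}$$

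**Fluctuations.** Let $(W_t)$ be $(Y_t)$, $(Z_t)$ or $0$, and let $\xi_t=|Y_t(\omega)-W_t(\tilde\omega)|$. Then $\xi_t\le\mathbb E[\xi_{t-1}\mid\mathcal F_t\otimes\mathcal F_t]$, so

$$\|\xi_0-\mathbb E[\xi_0\mid\mathcal F\otimes\mathcal F]\|^2\le\mathbb E\xi_0^2-\mathbb E\xi_T^2 .$$

The right side is at most $\delta$ for $W=Z$, and at most $\delta_0$ in the other two cases. Since $\xi_0\le2\beta$, polarization gives

$$\begin{aligned}\big\||Y_0(\omega)|^2-|Y_0(\omega')|^2\big\|+\|\langle Y_0(\omega)-Y_0(\omega'),Y_0(\tilde\omega)\rangle\|&\le C\beta\sqrt{\delta_0},\\ \|\langle Y_0(\omega)-Y_0(\omega'),Z_0(\tilde\omega)\rangle\|&\le C\beta\sqrt\delta.\end{aligned}\tag{7}$$

Let $\bar Y=\mathbb E[Y_0\mid\mathcal F]$, $\rho=Y_0-\bar Y$ and $\Sigma_\rho=\mathbb E\rho\rho^\top$. Since $\Sigma_\rho\preceq\mathbb EY_0Y_0^\top$,

$$\|\Sigma_\rho\|_{\rm op}^2\le\operatorname{tr}\Sigma_\rho^2\le\mathbb E\langle\rho(\omega),Y_0(\tilde\omega)\rangle^2\le C\beta^2\delta_0.\tag{8}$$

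**Part (ii).** For $W\in\{Y',Z_0\}$, let $c(W)$ be the configuration with

$$M=(\bar Y+W)/2,\qquad v=\big(\mathbb E[|Y_0|^2\mid\mathcal F]+|W|^2\big)/4.$$

By (7), its scalar part differs from that of $[Y_0,W]$ by at most $C\beta\sqrt{\delta_0}$ in norm. The kernels differ by two terms of the form $\langle\rho(\omega),a(\tilde\omega)\rangle$ with $|a|\le\beta$, and (8) bounds their norms by $C\beta^{3/2}\delta_0^{1/4}$. Since $\delta_0\le3\beta^2$, Lemma 1(ii) gives

$$|\Psi(c(W))-\Psi[Y_0,W]|\le e^{C\beta^2}\delta_0^{1/4}.$$

For $c(W)$, the quantity $v-\frac12|M|^2$ equals $\frac18|\bar Y-W|^2$ plus an $\mathcal F$-measurable term that does not depend on $W$. So $\Psi(c(Z_0))\le\Psi(c(Y'))$ by Lemma 1(i). Combining these bounds with (5) proves (ii).

**Part (iii).** If $\delta=0$, then $r=0$ and (5) suffices. Otherwise we carry part of $r$ through the block and average it at the same times as $Y$. Let

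$$\lambda=\delta^{1/3},\quad\bar M=\mathbb E[M_0\mid\mathcal F],\quad\Sigma=\mathbb E\bar M\bar M^\top,\quad\psi=(\Sigma+\lambda)^{-1}\bar M .$$

Define deterministic linear maps by $L_ta=\mathbb E[\langle\psi,a\rangle M_t]$. Then $L_0=\Sigma(\Sigma+\lambda)^{-1}$. Since $\psi$ is $\mathcal F$-measurable, we also have $L_{t-1}a=\mathbb E[\langle\psi,a\rangle M_t^-]$. As $|\psi|\le\beta/\lambda$, for fixed vectors $a,b$,

$$\begin{aligned}\mathbb E|\langle L_ta,M_t\rangle-\langle L_{t-1}a,M_t^-\rangle|&\le(\beta/\lambda)\,|a|\,\gamma_t,\\|\langle L_ta,L_tb\rangle-\langle L_{t-1}a,L_{t-1}b\rangle|&\le(\beta/\lambda)^2|a||b|\,\gamma_t.\end{aligned}\tag{9}$$

In particular, $\|L_t\|_{\rm op}^2\le1+\beta^2\delta^{1/3}\le2$.

Put $e=(|Y'|^2-|Z_0|^2-|L_0r|^2)/4$. Let $r_t$ and $e_t$ be the conditional expectations of $r$ and $e$ given $\mathcal F_t$. Define

$$\hat M_t=M_t+\tfrac12L_tr_t,\qquad\hat v_t=\tfrac14\big(|Y_t|^2+|Z_t|^2+|L_tr_t|^2\big)+e_t .$$

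All configurations below satisfy the bounds of Lemma 1 with $B=C\beta^2$. We follow $\Psi$ from $[Y_0,Y']$ through these configurations to $[Y_T,Z_T]$.

*Start.* The configurations $[Y_0,Y']$ and $(\hat M_0,\hat v_0)$ have the same scalar part. Their vector parts have difference $z=\frac12\lambda(\Sigma+\lambda)^{-1}r$ and sum $2\bar M+\rho+\frac12(r+L_0r)$. By (6) and (7), both have oscillation at most $C\beta\sqrt\delta$. By (6) and (8), the last factor in Lemma 1(iii) is at most

$$2\|\Sigma^{1/2}z\|+\big(\|\Sigma_\rho\|_{\rm op}^{1/2}+\|r\|\big)\|z\|\le\sqrt\delta\,\big(\sqrt\lambda+C\beta^{1/2}\delta^{1/4}+\sqrt\delta\big)\le C\beta\delta^{2/3}.$$

So this replacement changes $\Psi$ by at most $e^{C\beta^2}\delta^{7/6}$.

*Averaging steps.* We have the identity

$$\hat v_t-\tfrac12|\hat M_t|^2=\tfrac18|Y_t-Z_t-L_tr_t|^2-\tfrac12\langle Z_t,L_tr_t\rangle+e_t .$$

For fixed $Z_t$, this is convex in $(Y_t,r_t,e_t)$, and $\hat M_t$ is affine in these variables. By Lemma 1(i), replacing them by their conditional expectations given $\mathcal F_{t+1}$ does not increase $\Psi$.

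*Contraction steps.* The contraction step at time $t$ keeps $r_t$ and $e_t$ fixed and replaces $L_{t-1}$ by $L_t$. Write $L$ and $M$ for the current values, and use tildes for evaluation at $\tilde\omega$. Then

$$\hat\Delta=\Delta-\tfrac12\big(\langle Lr_t,\tilde M\rangle+\langle M,L\tilde r_t\rangle\big)+\tfrac14\big(|Lr_t|^2+|L\tilde r_t|^2-\langle Lr_t,L\tilde r_t\rangle\big)+e_t+\tilde e_t ,$$

where $\Delta$ belongs to the pair $[Y,Z]$ and does not increase. By independence of $\omega$ and $\tilde\omega$, together with (6) and (9), the positive part of the change in $\hat\Delta$ has mean at most

$$\gamma_t\big(\beta\sqrt\delta/\lambda+\beta^2\delta/\lambda^2\big)\le2\beta\delta^{1/6}\gamma_t .$$

By Lemma 1(ii) and (6), all contraction steps together increase $\Psi$ by at most $e^{C\beta^2}\delta^{7/6}$.

*End.* We have $r_T=0$ and $e_T=\frac14\mathbb E[|r|^2-|L_0r|^2\mid\mathcal F]\ge0$. Hence $\Psi[Y_T,Z_T]\le\Psi(\hat M_T,\hat v_T)$, which completes (iii). □

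*Proof of Theorem 2.* Let $\beta=16\sqrt d/\varepsilon^2$. Scale all signals by $\beta$, replacing $\varphi_t$ by $\beta\varphi_t(\cdot/\beta)$. Let $\theta=e^{-C_1\beta^2}$ for a large absolute constant $C_1$.

The sum of $\Xi_0(h_t)$ over the two graphs is nonincreasing in $t$ and at most $6\beta^2$. Call a layer *critical* if it changes the integer part of this sum divided by $\theta$. Take as blocks the single critical layers and the maximal runs of other layers. There are at most $12\beta^2/\theta+1\le\exp(Cd/\varepsilon^4)$ blocks, and each run has $\delta_0\le\theta$ on both graphs.

Fix either graph, and follow the true and merged signals across the blocks. Each block increases $\Psi$ by at most $e^{C\beta^2}\theta^{1/48}\delta$. For a critical layer this follows from Lemma 2(i). For a run with $\delta\ge\theta^{1/8}$ it follows from (ii). For a run with $\delta<\theta^{1/8}\le\beta^{-6}$ it follows from (iii).

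The values of $\delta$ telescope to at most $20\beta^2$, so the total increase is at most $1$ when $C_1$ is large. Initially $\Psi[\beta x,\beta x]\le\beta\,\mathbb E|g|\le\beta\sqrt d$. Undoing the scaling, the squared distance between the outputs is at most $8(\beta\sqrt d+1)/\beta^2\le\varepsilon^2$. □

### A.3 Proof of Theorem 3

The Gaussian width of a bounded Euclidean set $F$ is $w(F)=\mathbb E\sup_{a\in F}\langle g,a\rangle$. It is unchanged by taking the convex hull. We use two classical facts (Ledoux & Talagrand, 1991, Chapter 3). By the Sudakov–Fernique inequality, 1-Lipschitz maps do not increase $w$. By Sudakov minoration, $F$ is covered by $\exp(Cw(F)^2/\alpha^2)$ balls of radius $\alpha$.

**Lemma 3.** *For $N\ge1$ and $0<\gamma<1$, there is a subspace $U\subseteq\mathbb R^V$ of dimension at most $\exp(CdN^5/\gamma^4)$ such that $\|y-\Pi_Uy\|\le\gamma$ for every output $y$ of a network of depth at most $N$. Here $\Pi_U$ is the orthogonal projection, applied to each channel.*

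*Proof.* Let $\alpha=\gamma/(5N)$.

*Fixed filters.* Fix the sequence $\mathbf q$ of filters. The values of any output $y$ form a set of Gaussian width at most $\sqrt d$. So $y$ is within $\alpha/2$ of a signal that is constant on each of $s\le\exp(Cd/\alpha^2)$ sets.

Let $\Gamma_y=\sum_i y_i\otimes y_i$, summed over channels, be the Gram operator of $y$ on $L^2(\mu)$. Then $\min_Q\operatorname{tr}((I-Q)\Gamma_y)\le\alpha^2/4$, where $Q$ ranges over $0\preceq Q\preceq I$ with $\operatorname{tr}Q\le s$.

The operators $\Gamma_y$ form a convex set. Indeed, running two networks with the same filters side by side, scaled by $\sqrt{1-\theta}$ and $\sqrt\theta$, gives another network. By the minimax theorem, a single $Q$ works for all $y$.

Let $U_{\mathbf q}$ be spanned by the eigenvectors of $Q$ with eigenvalue at least $1/2$. Then $\dim U_{\mathbf q}\le2s$ and $I-\Pi_{U_{\mathbf q}}\preceq2(I-Q)$. Every output with filters $\mathbf q$ is therefore within $\alpha$ of its projection.

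*Discretizing the next filter.* Apply the first inequality of (2) to the signal whose channels are an orthonormal basis of $U_{\mathbf q}$. This gives a set $\mathcal T_{\mathbf q}$ of at most $4s/\alpha^2+2$ exponents such that every $m$ has some $t\in\mathcal T_{\mathbf q}$ with $\|(S^m-S^t)\Pi_{U_{\mathbf q}}\|_{\rm op}\le\alpha$. Hence $\|S^my-S^ty\|\le3\alpha$ for all outputs $y$ with filters $\mathbf q$.

Given such a $y$ and an averaging filter $q$, sample $\lceil\alpha^{-2}\rceil$ exponents independently according to the coefficients of $q$ (Maurey's argument). The average of the corresponding signals $S^my$ has mean squared distance at most $\alpha^2$ from $q(S)y$. So some average $q'$ of $\lceil\alpha^{-2}\rceil$ monomials with exponents in $\mathcal T_{\mathbf q}$ satisfies $\|q(S)y-q'(S)y\|\le4\alpha$.

Now replace the filters of a given network in this way, starting from the first layer. Layers are nonexpansive in $\|\cdot\|$, so the output moves by at most $4N\alpha$. At most $\exp(CdN/\alpha^4)$ filter sequences can result. Let $U$ be the sum of their subspaces. □

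*Proof of Theorem 3.* Let $N$ be the depth bound of Theorem 2 for accuracy $\varepsilon/4$, and let $\gamma=\varepsilon/(30(N+1))$. Take $U$ from Lemma 3, with $p=\dim U\ge1$, and put $\eta=\gamma^2/\sqrt p$. Then $p/\eta\le\exp^{(2)}(Cd/\varepsilon^4)$.

Let the channels of $b:V\to\mathbb R^p$ be an orthonormal basis of $U$. Define $f=\gamma b/\sqrt p$ where $|b|\le\sqrt p/\gamma$, and $f=0$ elsewhere. The exceptional set has measure at most $\gamma^2$. Every output $y$ of depth at most $N$, including $x$, therefore decomposes as

$$y=Wf+e,\qquad\|W\|_{\rm op}\le\sqrt p/\gamma,\qquad\|e\|\le2\gamma,\qquad|e|\le2\sqrt p/\gamma .$$

Suppose a coarsening $\eta$-preserves the Krylov sequence of $f$. Rescale $\mu$ on each supernode $i$ to have mass $\mu_c(i)$, and call the result $\nu$. Then $\big|\|a\|_\nu-\|a\|\big|\le\eta\max|a|$ for every signal $a$. Moreover, $Pq(S_c)R$ is a contraction in $\|\cdot\|_\nu$ for every averaging filter $q$. Bounding the two terms involving $e$ and the term involving $f$ gives

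$$\|Pq(S_c)Ry-q(S)y\|_\nu\le4\gamma+4\gamma+3\gamma=11\gamma .$$

Given a network, merge it using Theorem 2 on $G$ and $G_c$. Apply the last bound first with $q=1$ and $y=x$, and then at each merged layer. The merged output on $G$ and the lifted merged output on $G_c$ differ by at most $11(N+1)\gamma$ in $\|\cdot\|_\nu$. The transfer error of the original network is thus at most

$$\varepsilon/4+\big(11(N+1)\gamma+\varepsilon/4+2\eta\big)\le\varepsilon.\qquad\square$$

### A.4 Proof of Theorem 4

After rescaling $\eta$, it suffices to obtain the bound $C\eta$ in the first condition of Definition 3. Write $f_m=S^mf$.

**Step 1: time scales.** Let $\mathcal T$ consist of $1$ and all $m\ge1$ at which $\lfloor\|f_m\|^2/\eta^2\rfloor$ drops. Then $|\mathcal T|\le s:=\lfloor\eta^{-2}\rfloor+1$.

Put $\Lambda_0=\lceil(10p/\eta)^4\rceil$ and $\Lambda_{i+1}=\Lambda_i^{200s}$. For some $i<s$, no ratio of consecutive elements of $\mathcal T$ lies in $(\Lambda_i,\Lambda_{i+1}]$. Set $\Lambda=\Lambda_i^s$. Then $\mathcal T$ is covered by integer intervals $[a_j,b_j]$, for $0\le j<J\le s$, with

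$$a_0=1,\qquad b_j\le\Lambda a_j,\qquad a_{j+1}\ge\Lambda^{200}b_j .$$

Put $a_J=\Lambda^{200}b_{J-1}$. By (2), if $l$ and $m$ have equal parity, then

$$\|f_l-f_m\|\le\eta\quad\text{whenever }l,m\in[b_{j-1},a_j)\text{ or }l,m\ge b_{J-1}.\tag{10}$$

Let $\tau_0=1$. For $1\le j\le J$, choose an odd $\tau_j\in[a_j\Lambda^{-2},2a_j\Lambda^{-2}]$ and an even $\sigma_j\in[\tau_j\Lambda^{-100},2\tau_j\Lambda^{-100}]$. Note that $\tau_{j-1}\le b_{j-1}\le\sigma_j$.

**Step 2: partitions.** Let $Q$ round each coordinate to a uniformly shifted grid of mesh $\Lambda^{-8}$. Define

$$z^j_{i,e}=Q(f_{i\tau_j+e}),\qquad1\le j\le J,\quad1\le i\le\Lambda^5,\quad e\in\{0,1\}.$$

For $j\ge1$, the label $\ell_j(u)$ lists the values at $u$ of all $z^{j'}_{i,e}$ with $j'\ge j$. The label $\ell_0(u)$ lists $\ell_1(u)$ and the values $Q(f_m(u))$ for $0\le m\le\Lambda^2$. Level sets of $\ell_j$ are *level-$j$ classes*. A label has at most $\Lambda^6$ coordinates, so the number of level-0 classes is at most $(3\Lambda^8)^{\Lambda^6}\le\exp^{(3)}((p/\eta)^C)$.

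Let $\iota$ exchange the entries $e=0$ and $e=1$ in a label of level $j\ge1$. This accounts for eigenvalues near $-1$. Let $(u,u')$ have the symmetric law $\mu_t(u,u')=\mu(u)S^t(u,u')$. By (2),

$$\mathbb E|f_l(u')-f_l(u)|^2=2\langle f_l,(I-S^t)f_l\rangle\le t/l\qquad(t\text{ even}),$$

$$\mathbb E|f_l(u')-f_{l+1}(u)|^2\le2\langle f_l,(I-S^{t+1})f_l\rangle\le(t+1)/l\qquad(t\text{ odd}).$$

For $t\le\sigma_j$ and $l\ge\tau_j$, both bounds are at most $3\Lambda^{-100}$. Rounding separates two numbers with probability at most $\Lambda^8$ times their distance. Thus the event in (11) has expected measure at most $2\Lambda^{-36}$. Summing over the $2J$ cases, we can fix a shift for which

$$\mu_t\{\ell_j(u')\ne\iota^t\ell_j(u)\}\le\Lambda^{-30}\qquad\text{for all }1\le j\le J,\ t\in\{\tau_{j-1},\sigma_j\}.\tag{11}$$

**Step 3: the coarse graph.** For $0\le j<J$, call a pair *$j$-good* if $\ell_{j+1}(u')=\iota\ell_{j+1}(u)$. The marginal of a symmetric measure on $j$-good pairs is *balanced*: it gives equal mass to $F$ and $\iota F$ for every class $F$ of level above $j$.

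Let $W_0$ be the restriction of $\mu_1$ to $0$-good pairs, and let $\nu$ be its marginal. Then $\nu\le\mu$ and $\nu(V)\ge1-\Lambda^{-30}$.

For $1\le j<J$, restrict $\mu_{\tau_j}$ to $j$-good pairs and multiply it by $\frac{\nu(u)\nu(u')}{\mu(u)\mu(u')}$. This removes mass at most $3\Lambda^{-30}$. The new marginal is $\nu-\nu'$ for a balanced measure $\nu'\ge0$. For each level-$(j+1)$ class $F$ with $\nu'(F)>0$, add the measure $\nu'(u)\nu'(u')/\nu'(F)$ on $F\times\iota F$. The result $W_j$ is symmetric, is supported on $j$-good pairs, has marginal $\nu$, and is within $6\Lambda^{-30}$ of $\mu_{\tau_j}$ in $\ell^1$.

We now work in $L^2(\nu)$. Let $T_j'$ be the Markov operator of $W_j$. For $|a|\le1$, the signal $T'_ja-S^{\tau_j}a$ is bounded by $2$ and has $L^1(\nu)$ norm at most $7\Lambda^{-30}$. Its $L^2(\nu)$ norm is therefore at most $4\Lambda^{-15}$.

Let $\Pi_j$ be the conditional expectation given $\ell_j$, and let $T_j=\Pi_jT_j'\Pi_j$. Including the rounding errors, we obtain

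$$\|T_jz^j_{i,e}-z^j_{i+1,e}\|_\nu\le\Lambda^{-7}\ \ (i<\Lambda^5),\qquad\|T_0Q(f_m)-Q(f_{m+1})\|_\nu\le\Lambda^{-7}\ \ (m<\Lambda^2).\tag{12}$$

If $j'<j$, then $T_{j'}$ acts on functions of $\ell_j$ exactly by the swap $\iota$. In particular, it maps $z^j_{i,e}$ to $z^j_{i,1-e}$. Being self-adjoint, it also preserves $\ker\Pi_j$, whereas $T_j$ annihilates $\ker\Pi_j$.

Define the self-adjoint Markov operator

$$\hat S=\sum_{j<J}w_jT_j,\qquad w_j=1/\tau_j\ \ (j\ge1),\qquad w_0=1-\sum_{1\le j<J}w_j .$$

The supernodes are the level-0 classes of positive $\nu$-mass, with any remaining classes attached to one of them. The edge weights are $\langle1_F,\hat S1_{F'}\rangle_\nu$, so the degree of $F$ is $\nu(F)$. This gives the second condition of Definition 3.

On the support of $\nu$ we have $PS_c^mRf=\hat S^mPRf$. Also $\|PRf-f\|\le\Lambda^{-7}$, and $\mu-\nu$ has mass at most $\Lambda^{-30}$. It therefore remains to prove

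$$\|\hat S^mf-f_m\|_\nu\le C\eta\qquad(m\ge0).\tag{13}$$

**Step 4: degrees near a time scale.** The power $\hat S^m$ is the expected product of $m$ independent factors, each equal to $T_j$ with probability $w_j$. Let $I_0=[0,\Lambda^2]$, and let $I_j=[a_j/\Lambda,\Lambda^2a_j]$ for $1\le j<J$. For $m\in I_j$, a factor of index above $j$ occurs with probability at most $2\Lambda^{-196}$. For $m\in I_0$, (13) now follows from (12).

Let $m\in I_j$ with $j\ge1$. Consider $a=\Pi_j(f-f_{\sigma_j})$ as a function of $\ell_j$, equal to zero on $\nu$-null classes. By (11),

$$\|a\|_\nu^2\le\langle a,f-f_{\sigma_j}\rangle_\mu+4\Lambda^{-30}=\mathbb E_{\mu_{\sigma_j}}\langle a(u')-a(u),f(u')\rangle+4\Lambda^{-30}\le8\Lambda^{-30}.$$

Applying (10) to $\sigma_j$ and $2\tau_j$ then gives $\|\Pi_jf-z^j_{2,0}\|_\nu\le2\eta$.

Let $N$ count the factors $T_j$ in the random product. Its mean $m/\tau_j$ lies in $[\Lambda/2,\Lambda^4]$. By Chebyshev's inequality, with probability at least $1-2\eta$, no higher index occurs and $|N\tau_j-m|\le\eta m$.

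On this event $N\ge1$, so the product annihilates $f-\Pi_jf$. By (12), it maps $z^j_{2,0}$ to within $N\Lambda^{-7}\le\eta$ of $z^j_{N+2,e}$, where $e\equiv m-N\pmod2$. The exponent $m'=(N+2)\tau_j+e$ has the parity of $m$ and satisfies $|m'-m|\le2\eta m$. Hence $\|f_{m'}-f_m\|\le4\eta$ by (2). Outside the event, the error is at most $2$. This proves (13) on $I_j$.

**Step 5: the remaining degrees.** Suppose $m$ lies between $I_{j-1}$ and $I_j$. Choose $l\in I_{j-1}$ and $l'\in I_j$ with the parity of $m$ and with $b_{j-1}\le l<m<l'<a_j$. By (2), Step 4 and (10),

$$\|\hat S^mf-\hat S^lf\|_\nu\le\|\hat S^{l'}f-\hat S^lf\|_\nu\le C\eta .$$

Since $\|f_m-f_l\|\le\eta$, (13) follows.

Finally, suppose $m$ lies beyond $I_{J-1}$. Choose an even $l\in I_{J-1}$ with $l\ge b_{J-1}$. By Step 4 and (10), $\hat S^lf$ is within $C\eta$ of $z^J_{2,0}$. The operator $\hat S$ acts on functions of $\ell_J$ exactly by the swap. So $\hat S^mf$ is within $C\eta$ of $z^J_{2,\,m\bmod2}$, which is within $2\eta$ of $f_m$ by (10). □

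### A.5 Proof of Proposition 1

*Part (i).* Let $L$ be a multiple of $4$, let $M=L^2/16$, and let $V=\{\pm1\}^M$ have coordinates $\xi_j$. Let $LX_j$ be the walk $\xi_1+\dots+\xi_j$ stopped at $\pm L$, and put $x=X_M$. Let $E_j$ be the conditional expectation given the first $j$ coordinates. For small $\varrho>0$, set

$$S=I-\sum_{j=0}^{M-1}\varrho^{M-j}(I-E_j).$$

This matrix is symmetric and stochastic. The increment $D_j=X_j-X_{j-1}$ is an eigenvector with eigenvalue $1-\sum_{i<j}\varrho^{M-i}$. As $\varrho\to0$, we have $S^m\to E_j$ for $m=\lfloor\varrho^{j-M-1/2}\rfloor$.

By Kolmogorov's inequality, the walk stops with probability at most $1/16$. So $\|\xi_j-LD_j\|\le1/4$. Write $\Pi=PR$, and suppose that

$$\sum_j\|D_j-\Pi D_j\|^2\le1/256.\tag{14}$$

The triangle inequality then gives $\sum_j\|\xi_j-\Pi\xi_j\|^2\le M/4$. Independence of the coordinates and Pinsker's inequality give

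$$\ln k\ge\sum_jI(\xi_j;\pi)\ge\tfrac12\sum_j\|\Pi\xi_j\|^2\ge3M/8,$$

where $I(\cdot\,;\cdot)$ is mutual information.

If $\mathcal E\le\varepsilon$ and $\varrho$ is small, then $\|X_j-\Pi X_j\|\le2\varepsilon$ for all $j$. For $L=4\lfloor1/(64\varepsilon)\rfloor$, this implies (14).

*Part (ii).* Let $x(u)=\cos(2\pi u/n)$ and $k\le n/200$. The quotient graph is connected. Cauchy–Schwarz along a path between the extreme values of a mean-zero signal $a$ gives $\langle a,(I-S_c)a\rangle\ge\|a\|^2/(2nk)$. The filter $q(t)=((1+t)/2)^{8nk}$ therefore has coarse output of norm at most $e^{-2}\|x\|$.

On the cycle, the output has norm at least $(1-8\pi^2k/n)\|x\|\ge0.6\|x\|$. Since $\|x\|=1/\sqrt2$, the error exceeds $0.3$.

*Part (iii).* Let $x(u)=e^{2\pi iu^2/n}\in\mathbb C=\mathbb R^2$. Its shifts $S^mx$, for $0\le m<n$, form an orthonormal basis of $\mathbb C^V$. Hence $k=\sum_m\|\Pi S^mx\|^2\ge(1-\varepsilon^2)n$.

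*Part (iv).* Use the graph of part (i), with $L$ arbitrary. Start from two channels $(a,0)$. Repeat the following $s$ times: rotate the channels by the angle $\pi/s$, then apply $E_j$ to the second channel. On the range of $E_j$ the result is $(-a,0)$. On its kernel the result is $(\cos^s(\pi/s)\,a,0)$.

For large $s$, and then small $\varrho$, networks thus approximate every reflection $I-2E_j$. Composing these, they approximate every signal $\sum_j\pm D_j$ to within $1/80$. If $\mathcal E\le1/20$, each such signal is within $1/16$ of its projection. Averaging over the signs gives (14). So $\ln k\ge3M/8$, and $M$ is arbitrarily large. □
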